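# Existence of Optimal Combined Preconditioners with Bounded Fill for High-Contrast Media with Thin Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined preconditioner of Hu et al. on a grid of $n^d$ cells, $d\ge2$. The smoother is one Gauss–Seidel sweep, and the second component is $(LL^T)^{-1}$ for a triangular matrix $L$ that couples only nearby cells. We consider cell-centered diffusion problems whose coefficients are isotropic and locally constant outside a thin set of interfaces. With a suitable ordering, a factor of bounded range gives condition number at most $2$, whatever the mesh size and the coefficient values. For an arbitrary medium, polylogarithmic range suffices, and bounded range suffices if $d=2$. Neither component can do this alone: on a fracture network of contrast $n^4$, every factor of bounded range, in every ordering, has condition number at least $cn^{2/3}$. For Dirichlet problems of bounded contrast we obtain a mesh-independent bound with zero fill in the natural ordering. These are existence results in exact arithmetic, and the factors are not those computed by incomplete elimination.

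## 1. Introduction

The pressure equation of reservoir simulation leads to large symmetric positive definite (SPD) systems. They are ill conditioned for two reasons: the grids are fine, and the permeability jumps by many orders of magnitude. One would like a preconditioner that is insensitive to both and has the data structure of an incomplete factorization.

Incomplete factorizations with a fixed level of fill [16] couple each unknown only to nearby ones. For the Laplacian on $n^d$ cells, the standard version leaves a condition number of order $n^2$, and the modified version one of order $n$ [6, 10]. The entries of the factor need not come from elimination. Greenbaum and Rodrigue [8] optimized preconditioners with a given pattern numerically, and recent work learns the entries [11, 19]. We know of no published mesh-independent bound for factors of bounded range, with or without a point smoother.

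Mesh-independent methods usually couple distant unknowns. Multilevel methods [4, 17, 21] do so through coarse grids. Their robustness to jumps requires conditions on the coefficient or the coarse grids, or holds only after some eigenvalues are discarded [5, 18, 22]. Graph methods allow arbitrary coefficients. Koutis and Miller [13] solve planar problems in linear work, and Lee, Peng and Spielman [14] construct approximate Cholesky factors of linear size. These factors have no bound on their range.

Hu, Wu, Wu, Xu, Zhang, Zhang and Zikatanov [12] placed an SPD preconditioner between two applications of a smoother. They proved that the result is SPD and, under a scaling assumption, no worse than the inner preconditioner. In their experiments, with algebraic multigrid as the smoother and ILU(0) inside, the gain was much larger than these estimates guarantee. This raises the question of how much the combination itself can achieve. Can it be independent of the mesh and the contrast when no choice of either component is?

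We show that it can, even when the smoother is a single Gauss–Seidel sweep.

- For Dirichlet problems of bounded contrast, a factor with the ILU(0) pattern in the natural ordering gives a bounded condition number (Theorem 3.1).
- For cell-centered problems with arbitrary coefficient values, a red–black sweep and a suitably ordered factor of range $O(\gamma)$ give condition number at most $2$ (Theorem 4.2). Here $\gamma$ measures the density of cells where the medium is not isotropic and locally constant. It is bounded for a fixed arrangement of interfaces and polylogarithmic for every medium. If $d=2$, bounded range suffices for every medium. The bound in terms of $\gamma$ extends to the mixed-hybrid method on cubes (Corollary 4.6).
- There is a medium with bounded $\gamma$ and contrast $n^4$ on which the smoother alone, and every factor of bounded range alone, have polynomially large condition numbers (Theorem 5.1).

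The reason is that the smoother removes some components of the output of the triangular solves. These components are then free to carry a multilevel computation between neighboring cells. Griebel's interpretation of multilevel methods as relaxation on an enlarged system [9] is related, but we add no unknowns. We also borrow circuit layout techniques [3, 15, 20], coarse grids refined near interfaces [18], nested dissection [7] with sparsified Schur complements [13, 14], and marching [1].

The results describe what a sparsity pattern permits. We do not estimate setup costs or rounding errors, and the constants are large.

Section 2 reduces the construction of a factor to a layout problem. Section 3 treats zero fill, and Section 4 heterogeneous media. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2. The combined preconditioner with a local factor

Let $d,n\ge2$ and $\Omega=\{1,\dots,n\}^d$. We call the points of $\Omega$ *cells* and measure distances in the maximum norm. Two cells are *neighbors* if they differ by a coordinate unit vector. Each unknown is attached to a cell, with $O(1)$ unknowns per cell.

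A matrix has *range* $r$ if it has no entries between cells more than $r$ apart. For a nearest-neighbor stencil, an ILU($k$) factor has range $k+1$ in any ordering.

We write $X\lesssim Y$ if $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Constants depend only on $d$ unless stated otherwise. Symmetric matrices are compared as quadratic forms.

Let $A$ be SPD with diagonal $D$. Let $S$ be a Gauss–Seidel sweep, so that $S^{-1}$ is the lower triangular part of $A$ in the order of the sweep. Let $B=(LL^T)^{-1}$, where $L$ is nonsingular and lower triangular in some ordering, possibly a different one.

**Algorithm 2.1** [12]. Update an approximate solution of $Au=f$ by
$$u\leftarrow u+S(f-Au),\qquad u\leftarrow u+B(f-Au),\qquad u\leftarrow u+S^T(f-Au).$$

Put $E=I-S^TA$ and $\widetilde S=S+S^T-S^TAS$. The preconditioner defined by the algorithm and the exact inverse are
$$B_{\rm co}=\widetilde S+EBE^T,\qquad A^{-1}=\widetilde S+EA^{-1}E^T.\tag{2.1}$$
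Since $S^{-1}+S^{-T}=A+D\ge D$, we also have
$$\widetilde S=S^TDS,\qquad \|D^{1/2}SD^{1/2}\|\le2.\tag{2.2}$$

### 2.1. Derivation of a factor from a circuit

**Definition 2.1.** A *circuit* is a directed acyclic graph whose vertices are called gates and whose edges, called wires, carry real weights. The value of a gate is the weighted sum of the values of its predecessors, plus an external input if it is an input gate. Reading the values at designated output gates defines a matrix.

A matrix whose rows and columns are attached to cells has *load* $\Lambda$ if it is computed by a circuit placed in $\Omega$ as follows. Each cell contains at most $\Lambda$ gates, each wire has length at most $1$, and the inputs and outputs lie in their own cells.

Reversing the wires transposes the matrix. Loads add, up to $O(1)$, under sums and products. A matrix of range $O(1)$ with $O(1)$ rows and columns per cell has load $O(1)$.

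**Theorem 2.2.** *Assume the following.*

1. *$A=WW^T$, where $W$ has load $O(1)$.*
2. *The sweep ends with a set $F$ of mutually uncoupled unknowns, and of any two neighboring cells at least one carries an unknown of $F$.*
3. *Some symmetric $X\simeq A^{-1}$ has load $\Lambda\ge1$.*

*Then for $0<\varepsilon\le1$ there are an ordering and a triangular $L$ of range $O(\Lambda\log(2/\varepsilon))$ with $\kappa(B_{\rm co}A)\le1+\varepsilon$. If $X=A^{-1}$, range $O(\Lambda)$ suffices.*

*Proof.* Let $V$ be the complement of $F$, and let $\delta=\varepsilon/20$. If $v$ is supported on $F$, then $Av=S^{-T}v$, so $Ev=0$. By (2.1), it therefore suffices to achieve
$$(1-3\delta)(A^{-1})_{VV}\le B_{VV}\le(1+3\delta)(A^{-1})_{VV}.\tag{2.3}$$

Take $O(\log(2/\varepsilon))$ damped Richardson steps preconditioned by $X$. They give a symmetric $X'$ such that the spectrum of $X'A$ lies in $[1-\delta,1+\delta]$. If $X=A^{-1}$, take $X'=X$. Put $Z=X'W$. Then
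$$(1-\delta)^2A^{-1}\le ZZ^T\le(1+\delta)^2A^{-1},$$
and the load $\Lambda'$ of $Z$ is of the order claimed for the range.

Let $r$ be a large constant multiple of $\Lambda'$. If $n<r$, use the exact Cholesky factor of $A$. Otherwise partition $\Omega$ into boxes with sides in $[r,2r)$.

Call a gate of the circuit for $Z$ *exposed* if it sends a wire to another box. A box contains $O(\Lambda'r^{d-1})$ exposed gates and at least $r^d/3$ unknowns of $F$. We can thus reserve two distinct unknowns $g',g''\in F$ for each exposed gate $g$, in the box of $g$.

Let $\xi$ be the input. Expand the value of an exposed gate or output $g$ backwards, stopping at exposed gates. This gives
$$\operatorname{val}(g)=\sum_h\alpha_{gh}\operatorname{val}(h)+\lambda_g(\xi).$$
Here $h$ runs over exposed gates that precede $g$ and lie in the same box or a touching one. The linear form $\lambda_g$ involves only inputs in the box of $g$.

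Define a vector $w$ by
$$w_{g'}=\lambda_g(\xi),\qquad w_{g''}=\operatorname{val}(g),\qquad w_V=(Z\xi)_V,$$
and by zero on the rest of $F$. List first the unknowns $g'$, then the $g''$ in an order compatible with the circuit, and then all others. In the equation for $g''$, write $w_{g'}$ in place of $\lambda_g(\xi)$. The equations become $Tw=Y\xi$, where $T$ is unit lower triangular of range $4r$, and $Y$ is block diagonal with respect to the boxes.

For $\eta>0$, let $RR^T$ be the Cholesky factorization of $YY^T+\eta I$ in this ordering. Both $R$ and $R^{-1}$ are block diagonal. Hence $U=R^{-1}T$ is lower triangular of range $6r$, and
$$(U^TU)^{-1}=T^{-1}(YY^T+\eta I)T^{-T}.$$
As $\eta\to0$, the $VV$ block tends to $(ZZ^T)_{VV}$. For small $\eta$, the matrix $L=U^T$ satisfies (2.3), and it is lower triangular in the reversed ordering. ∎

### 2.2. The load of a multilevel method

A multilevel method has about $\log n$ levels. To keep its load bounded, we route different levels along different grid lines. The use of intermediate destinations below is due to Valiant and Brebner [20].

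**Lemma 2.3.** *Let $\Lambda\ge1$. Suppose each gate of a circuit has a home cell and a level $k\ge0$ with $2^k\le2n$, and that:*

1. *inputs and outputs have level $0$ and their own cells as homes;*
2. *a wire from level $k$ goes to level $k-1$, $k$ or $k+1$, and joins homes at distance $O(2^k)$;*
3. *each dyadic cube of side $2^k$ is home to at most $\Lambda\,(2^k/(k+1)^2)^{d-1}$ wire ends of level $k$.*

*Then the matrix computed by the circuit has load $O(\Lambda)$.*

*Proof.* Replacing gates by binary trees, we may assume that each gate meets $O(1)$ wires.

Let $\tau_k$ be the power of two in $[2(k+1)^2,4(k+1)^2)$. Since $\sum1/\tau_k<1$, we can successively choose disjoint residue classes $T_k\subset\mathbb Z$ modulo $\tau_k$. Put $b_k=\lceil2^k/\tau_k\rceil$.

For each dyadic cube $R$ of side $2^k$, choose a $b_k\times\dots\times b_k$ array of points of $T_k^d$ within distance $O(2^k)$ of $R$. Distribute the level-$k$ gates of $R$ evenly over one face of the array perpendicular to $e_d$. Each point receives $O(\Lambda)$ gates.

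Consider the wires from $R$ to one fixed cube $R'$, possibly $R$ itself. For each wire we choose a point $z$ of the array of $R$. We join each end $s$ of the wire to $z$ by changing the coordinates in the order $d,1,\dots,d-1$. The first segment lies on a line used by $O(\Lambda)$ ends. The segment in direction $j<d$ lies on the line determined by
$$(z_1,\dots,z_{j-1},s_{j+1},\dots,s_{d-1},z_d).$$

For uniformly chosen $z$, this line is uniform in a family of $b_k^j$ lines determined by $(s_{j+1},\dots,s_{d-1})$. Only $O(\Lambda b_k^j)$ ends use that family. So for large $C$, less than a fraction $1/(2d)$ of its lines can have been used $C\Lambda$ times. Treating the wires one at a time, we can always choose $z$ so that none of these $2(d-1)$ segments lies on such a line. Replacing the paths by chains of copying gates gives load $O(\Lambda)$ for the pair $R,R'$.

Every point of these paths has a coordinate in $T_{k-1}\cup T_k\cup T_{k+1}$. A point is therefore used by at most $3d$ levels, and by $O(1)$ pairs on each level. Inputs and outputs have moved a distance $O(1)$ and are reconnected by short paths. Finally, everything lies within distance $O(n)$ of $\Omega$, and folding it into $\Omega$ by reflections multiplies the load by $O(1)$. ∎

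We need the multilevel norm equivalence [4, 17, 21]. Let $\varphi$ be the multilinear hat function, and put $\varphi_{k,i}=\varphi(2^{-k}\cdot-i)$. Let $V_k$ be the closed span of these functions on $\mathbb R^d$, or the span of those supported in $[0,2^J]^d$. Let $\Pi_k$ be the $L^2$ projection onto $V_k$. For $v_k\in V_k$ and $g\in H_0^1$,
$$\Big\|\nabla\sum_{k\ge0}v_k\Big\|^2\lesssim\sum_{k\ge0}4^{-k}\|v_k\|^2,\qquad \sum_{k\ge0}4^{-k}\|g-\Pi_kg\|^2\lesssim\|\nabla g\|^2.\tag{2.4}$$
Moreover, $\|\sum_i\alpha_i\varphi_{k,i}\|^2\simeq2^{kd}\sum_i\alpha_i^2$. We identify grid functions with elements of $V_0$, on which the discrete and continuous norms are equivalent. From now on, $A_0$ denotes the $(2d+1)$-point Dirichlet Laplacian on $\Omega$.

**Lemma 2.4.** *If $n=2^J-1$ and $\sigma\ge0$, then some $X\simeq(A_0+\sigma I)^{-1}$ has load $O(1)$.*

*Proof.* If $\sigma>1$, take $X=\sigma^{-1}I$. Otherwise let $m$ be the largest integer below $J$ with $4^m\sigma\le1$, and put
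$$X=\sum_{k\le m}2^{-k(d-2)}\sum_i\varphi_{k,i}\varphi_{k,i}^T.$$
Then $(X^{-1}v,v)\simeq\min\sum_{k\le m}4^{-k}\|v_k\|^2$, over all decompositions $v=\sum v_k$ with $v_k\in V_k$.

By (2.4) and the Cauchy–Schwarz inequality, this minimum is $\gtrsim\|\nabla v\|^2+\sigma\|v\|^2$. For the converse, take $v_m=\Pi_mv$ and $v_k=(\Pi_k-\Pi_{k+1})v$ for $k<m$. Use (2.4) together with $4^{-m}\|v\|^2\lesssim\sigma\|v\|^2+\|\nabla v\|^2$, which follows from the maximality of $m$ and Friedrichs' inequality.

Evaluating $X$ by successive restrictions and prolongations uses $O(1)$ wires of level $k$ per cube of side $2^k$. Apply Lemma 2.3. ∎

## 3. A simple example: zero fill and Gauss–Seidel

With zero fill, the unknowns of $F$ cannot communicate directly, so Theorem 2.2 does not apply. We instead carry the multilevel data as small perturbations of the solution.

**Theorem 3.1.** *There is a nonsingular $L$, with $L_{xy}=0$ unless $y=x$ or $y=x-e_j$ for some $j$, such that*
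$$I+(LL^T)^{-1}\simeq A_0^{-1}.\tag{3.1}$$
*If $A$ has the stencil of $A_0$ and $\chi^{-1}A_0\le A\le\chi A_0$, then $\kappa(B_{\rm co}A)\le C(d,\chi)$ for a Gauss–Seidel sweep in any order.*

Write $x\in\mathbb Z^d$ as $(t,y)$, where $t=x_1+\dots+x_d$ and $y=(x_1,\dots,x_{d-1})$. A zero-fill forward substitution computes the entry $(t,y)$ from the entries $(t-1,y)$ and $(t-1,y-e_j)$, $j<d$.

A *move* on an array indexed by $\mathbb Z^{d-1}$ is the simultaneous update
$$w(y)\leftarrow w(y)+\alpha(y)\big(w(y-e)-w(y)\big),$$
with one direction $e=\pm e_j$. A move with $e=e_j$ is one layer of a zero-fill substitution. So is a move with $e=-e_j$ followed by a translation of the array by $e_j$. Any sequence of moves is therefore a zero-fill substitution, up to a drift of the array.

Group the entries of the array into triples along the first axis, and index the triples by $\mathbb Z^{d-1}$.

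**Lemma 3.2.** *Let $T$ be a matrix on $\mathbb Z^{d-1}$ of range $b$ whose rows sum to $1$. Suppose the first entry of triple $y$ is $v(y)$. Then a sequence of moves sets all entries of each triple $y$ to $(Tv)(y)$. Its length and directions depend only on $b$ and $d$. Each intermediate entry is an affine combination of nearby initial and final entries, with distances and coefficients bounded in terms of $b$ and $d$ alone.*

*Proof.* Two adjacent entries $p,q$ are exchanged by the three moves
$$p\leftarrow(p+q)/2,\qquad q\leftarrow2p-q,\qquad p\leftarrow2p-q.$$
This is an affine form of the planar crossover [15]. To perform $p\leftarrow p+\alpha(q-p)$ for entries at bounded distance, we bring $q$ next to $p$ by exchanges, make the move, and undo the exchanges. We can do this simultaneously for all triples in one residue class modulo a large constant, and we treat the classes in turn.

Write $(Tv)(y)=(1+\beta)P_+-\beta P_-$, where $\beta\ge0$ and $P_\pm$ are convex combinations of entries of $v$ within distance $b$ of $y$. Accumulate $P_+$ and $P_-$ in the second and third entries of triple $y$, using only $\alpha\in[0,1]$. When this is done for all $y$, one move with $\alpha=-\beta$ produces $(Tv)(y)$. Two more moves copy it to the rest of the triple. The only possibly large coefficient is $\beta$, and the move that uses it produces a final entry. ∎

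*Proof of Theorem 3.1.* For finite sets $\mathcal I_k\subset\mathbb Z^d$ chosen below, consider
$$u=\sum_{k\ge1}\sum_{i\in\mathcal I_k}2^{-k(d-2)/2}\xi_{k,i}\varphi_{k,i}.\tag{3.2}$$
By (2.4), $\|\nabla u\|\lesssim\|\xi\|$.

*Step 1: a circuit with increasing wires.* Let $u_k(i)$ be the coefficient of $\varphi_{k,i}$ in the sum of the levels $\ge k$. Then $u_k(i')$ is a combination of the $u_{k+1}(i)$ with $|i'-2i|\le1$, plus possibly an input. Also $u_0(z)=u(z)$.

Place $u_0(i)$ at $i$, and place $u_k(i)$ at $2^ki-3\cdot2^{k-1}(1,\dots,1)$ for $k\ge1$. Along a wire into level $k$, every coordinate then increases by an amount in $[1,2^{k+2}]$. Replace the wire by a chain of copying gates that increases one coordinate after another.

For $k\ge1$, each point of this chain has a coordinate that is an odd multiple of $2^k$ or of $2^{k-1}$. A point thus meets at most $2d+1$ levels, and $O(1)$ chains on each. We obtain a circuit with $q=O(1)$ gates $h_1(z),\dots,h_q(z)$ at each $z\in\mathbb Z^d$, all of whose wires go from some $z-e_j$ to $z$.

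*Step 2: a zero-fill substitution.* For $\delta>0$, attach to $z$ the numbers
$$v_0(z)=u(z),\qquad v_l(z)=u(z)+\delta h_l(z)\quad(1\le l\le q).$$
Apart from inputs, $u(z)-u(z-e_d)$ and all $h_l(z)$ are combinations of gates of the preceding layer. Each such gate has the form $(v_l-v_0)/\delta$. Write $u(z)=v_0(z-e_d)+[u(z)-u(z-e_d)]$. Then each layer of the numbers $v_l$ is obtained from the preceding layer by a matrix of range $O(1)$ with row sums $1$, followed by the addition of inputs.

List the $q+1$ numbers of each point along the first axis, and apply Lemma 3.2 to each layer. Add the inputs to the first entries of the triples in the last move. This defines a zero-fill substitution on $\mathbb Z^d$ whose sources are nonzero multiples of the $\xi_{k,i}$. Call its solution $w$.

The number of moves and the drift are the same for every layer. So there is an invertible linear map $\Phi$, depending only on $d$, such that the computation for $z$ takes place within distance $O(1)$ of $\Phi z$. By Lemma 3.2, $w(x)$ is a bounded affine combination of values $u(z)$ with $|z-\Phi^{-1}x|\lesssim1$, plus a linear form in $\xi$ that tends to zero with $\delta$.

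Let $\mathcal O=\Phi^{-1}([1,n]^d)$, and put
$$\mathcal I_k=\{i:\ \operatorname{dist}(2^ki,\mathbb R^d\setminus\mathcal O)\ge C_12^k\}.$$
For a large constant $C_1$, all sources lie in $\Omega$, and $u$ is supported in $\mathcal O$. Then $w(x)=0$ whenever some $x_j\le0$, so restricting the substitution to $\Omega$ does not change $w$ there. Write $w|_\Omega=Z\xi$. Since $u$ is piecewise multilinear, for small $\delta$ we have
$$\|Z\xi-u\circ\Phi^{-1}\|_{\ell^2(\Omega)}+\|u\circ\Phi^{-1}\|_{A_0}\lesssim\|\nabla u\|+\|\xi\|\lesssim\|\xi\|.\tag{3.3}$$
Hence $I+ZZ^T\lesssim A_0^{-1}$.

*Step 3: the reverse inequality.* Given a grid function $v$ on $\Omega$, let $g$ be its multilinear interpolant composed with $\Phi$. Obtain $g_k$ from $\Pi_kg$ by deleting the hats with $i\notin\mathcal I_k$. Then
$$\|g-g_k\|\lesssim\|g-\Pi_kg\|+\|g\|_{L^2(N_k)},$$
where $N_k$ consists of the points within distance $O(2^k)$ of the complement of $\mathcal O$. By (2.4) and Hardy's inequality on $\Phi^{-1}((0,n+1)^d)$,
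$$\sum_{k\ge1}4^{-k}\|g-g_k\|^2\lesssim\|\nabla g\|^2\lesssim\|v\|_{A_0}^2.$$

The spans of the retained hats are nested, and $g_k=0$ for large $k$. So $u=g_1=\sum_{k\ge1}(g_k-g_{k+1})$ has the form (3.2), with $\|\xi\|\lesssim\|v\|_{A_0}$. Comparing point values with local averages gives
$$\|v-u\circ\Phi^{-1}\|_{\ell^2(\Omega)}\lesssim\|g-u\|+\|\nabla g\|+\|\nabla u\|\lesssim\|v\|_{A_0}.$$
With (3.3), we get $\|v-Z\xi\|^2+\|\xi\|^2\lesssim\|v\|_{A_0}^2$. This says that $A_0^{-1}\lesssim I+ZZ^T$.

*Step 4: the factor.* Let $U_0$ be the unit triangular matrix of the substitution on $\Omega$. Let $\nu_x$ be the coefficient of the input at a source $x$, and let $\nu_x=\eta>0$ elsewhere. For $U=\operatorname{diag}(\nu)^{-1}U_0$, we have $(U^TU)^{-1}\to ZZ^T$ as $\eta\to0$.

Let $J$ be the reflection of $\Omega$ through its center, which commutes with $A_0$. For small $\eta$, the matrix $L=JU^TJ$ has the required pattern and satisfies (3.1).

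Now allow constants to depend on $\chi$. By (2.2) and $\|S^{-1}\|\lesssim1$, we have $\widetilde S\simeq I$ and $\|E\|\lesssim1$. Therefore
$$B_{\rm co}\simeq\widetilde S+E(I+B)E^T\simeq\widetilde S+EA^{-1}E^T=A^{-1}.\qquad∎$$

## 4. A model problem in reservoir simulation

The cell-centered discretization of $-\nabla\cdot(a\nabla p)+cp=f$ has the energy
$$(Av,v)=\sum_{xy}a_{xy}(v_x-v_y)^2+\sum_xc_xv_x^2,\tag{4.1}$$
where the first sum runs over pairs of neighbors. We assume only that $a_{xy}>0$, $c_x\ge0$ and $c\not\equiv0$. Dirichlet conditions and wells are included in $c$.

**Definition 4.1.** A cell $x$ is *regular* if it has $2d$ neighbors, the $2d$ numbers $a_{xy}$ are equal, and $c_y=c_x$ for every neighbor $y$. The other cells form the *interface set* $\Gamma$. Its *density* is
$$\gamma=\max_Q\ \frac{|\Gamma\cap Q|}{|Q|}\,\big(\log_2 2\ell_Q\big)^{2d+10},$$
where $Q$ runs over the cubes in $\mathbb Z^d$ with $\ell_Q\le n$ cells per side. Since $\Gamma$ contains the boundary cells, $\gamma\ge1$.

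**Theorem 4.2.** *Let $A$ be given by (4.1), let $S$ be one red–black Gauss–Seidel sweep, and let $0<\varepsilon\le1$. There are an ordering and a triangular $L$ of range*
$$r\le C(d)\,\gamma\log(2/\varepsilon)$$
*such that $\kappa(B_{\rm co}A)\le1+\varepsilon$. If $d=2$, the range can be bounded by an absolute constant, for all coefficients and all $\varepsilon$.*

*Remark 4.1.* The density does not depend on the sizes of the jumps, and the coefficients on $\Gamma$ are unrestricted. There are three cases of interest.

- If $\Gamma$ is the discretization of a fixed finite union of Lipschitz surfaces, such as layer boundaries, faults and fractures, then $|\Gamma\cap Q|\le C\ell_Q^{d-1}$. So $\gamma$ is bounded independently of $n$.
- If $a$ is scalar, and $a$ and $c$ are constant on the blocks of a uniform partition with side at least $(\log_2 2n)^{2d+10}$, then $\gamma=O(1)$ for any number of blocks.
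- Every medium has $\gamma\le(\log_2 2n)^{2d+10}$.

In the first two cases, for fixed $\varepsilon$, one application of $B_{\rm co}$ costs $O(n^d)$ operations.

By Theorem 2.2, we need an approximate inverse of load $O(\gamma)$. We first reduce the problem to a graph concentrated near $\Gamma$, and then use the small separators of that graph.

### 4.1. A coarse space graded toward the interfaces

Let $\mathcal W$ be the partition of $\Omega$ into the maximal dyadic cubes $Q\subset\Omega$ that are single cells or satisfy $\operatorname{dist}(Q,\Gamma)\ge100\ell_Q$. By maximality, $\operatorname{dist}(Q,\Gamma)\le202\ell_Q$.

Call $Q$ *large* if $\ell_Q\ge2$, and then let $N_Q$ be its neighborhood of width $20\ell_Q$. The two distance bounds show that all cubes of $\mathcal W$ meeting $N_Q$ have sides in $[\ell_Q/2,2\ell_Q]$, and that $a$ and $c$ are constant on their union. In particular, the sets $N_Q$ have bounded overlap.

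Let $Q(x)$ be the cube containing $x$. Define an SPD matrix $H$ on $\mathcal W$ by
$$(Hz,z)=\sum_{xy}\frac{a_{xy}\,(z_{Q(x)}-z_{Q(y)})^2}{\max(\ell_{Q(x)},\ell_{Q(y)})}+\sum_xc_xz_{Q(x)}^2.$$
Attach the unknown $z_Q$ to a cell of $Q$. The graph of $H$ has bounded degree, and its edges at $Q$ have length $O(\ell_Q)$.

**Lemma 4.3.** *If some $X_H\simeq H^{-1}$ has load $\Lambda$, then some $X\simeq A^{-1}$ has load $\Lambda+O(1)$.*

*Proof.* Divide the functions $(1-\operatorname{dist}(x,Q)/\ell_Q)_+$ by their sum to get a partition of unity $\theta_Q$, with $|\nabla\theta_Q|\lesssim1/\ell_Q$. Put $Pz=\sum z_Q\theta_Q$. For large $Q$, let $A_Q$ be the principal submatrix of $A$ on a cube of side $4\ell_Q-1$ containing the support of $\theta_Q$. We claim that
$$PH^{-1}P^T+\sum_{Q\text{ large}}A_Q^{-1}\simeq A^{-1}.\tag{4.2}$$
The inverse of the left side has the quadratic form
$$v\mapsto\min\Big\{\|z\|_H^2+\sum\|v_Q\|_A^2:\ v=Pz+\sum v_Q\Big\},$$
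where $v_Q$ is supported in the cube of $A_Q$. We compare this minimum with $\|v\|_A^2$.

We first show that $\|Pz\|_A\lesssim\|z\|_H$. If $\theta_Q$ vanishes at $x$ and $y$ for every large $Q$, the pair $xy$ contributes the same term to both sides. Otherwise take a large $Q$ for which it does not. Since $\sum\theta_{Q'}=1$,
$$|Pz(x)-Pz(y)|^2\lesssim\ell_Q^{-2}\sum|z_{Q'}-z_{Q''}|^2,$$
summed over the $O(1)$ pairs of adjacent cubes meeting $N_Q$. There are $O(\ell_Q^d)$ such pairs $xy$, and the pairs $Q'Q''$ have weights $\simeq a\ell_Q^{d-2}$ in $H$. For the terms with $c$, use $(Pz)^2\le\sum\theta_Qz_Q^2$. This proves the estimate. Together with bounded overlap, it shows that the minimum is $\gtrsim\|v\|_A^2$.

Conversely, let $z_Q$ be the mean of $v$ on $Q$, and let $v_Q=\theta_Q(v-z_Q)$. Then $v=Pz+\sum v_Q$, and $v_Q=0$ for single cells. For large $Q$ and adjacent $Q'$, Poincaré's inequality gives
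$$\ell_Q^{d-2}|z_Q-z_{Q'}|^2+\ell_Q^{-2}\|v-z_Q\|_{N_Q}^2\lesssim\|\nabla v\|_{N_Q}^2.$$
Also $|Q|z_Q^2+\|v_Q\|^2\lesssim\|v\|_{N_Q}^2$. Terms of $H$ that involve only single cells are terms of (4.1). Multiplying by the local values of $a$ and $c$ and summing, we get $\|z\|_H^2+\sum\|v_Q\|_A^2\lesssim\|v\|_A^2$. This proves (4.2).

Now replace $H^{-1}$ by $X_H$. Replace each $A_Q^{-1}$ by the appropriate multiple of the matrix of Lemma 2.4, laid out in its own cube. To apply $P$, copy $z_Q$ along a spanning tree of the support of $\theta_Q$. By bounded overlap, the additional load is $O(1)$. ∎

### 4.2. Approximate elimination on the coarse graph

A *network matrix* is one whose quadratic form is a nonnegative combination of terms $(v_x-v_y)^2$ and $v_x^2$. Schur complements of network matrices are network matrices. We write $X\approx_\delta Y$ for $e^{-\delta}Y\le X\le e^\delta Y$. We use two known results for network matrices of order $s$, both with absolute constants.

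- For $0<\delta<1$, each such $M$ has a network matrix $M'\approx_\delta M$ with $O(s/\delta^2)$ terms [2].
- Each nonsingular such $M$ satisfies $M\simeq RR^T$ for a matrix $R$ that is triangular in some ordering and has $O(s)$ nonzero entries [14].

**Lemma 4.4.** *Let $M$ be a network matrix of order $s$, with indices partitioned into $\mathcal F$ and $\mathcal C$ and with $M_{\mathcal{FF}}$ nonsingular. Let $0<\delta\le1/4$. There are $M'\approx_\delta M$ and matrices $Y$ and $P$, computed by circuits with $O(s\delta^{-2}\log(s/\delta))$ wires, such that*
$$Y\approx_\delta(M'_{\mathcal{FF}})^{-1},\qquad \|(P-P_*)v_{\mathcal C}\|_{M'_{\mathcal{FF}}}\le\delta\|v\|_{M'}\quad\text{for all }v,$$
*where $P_*=-(M'_{\mathcal{FF}})^{-1}M'_{\mathcal{FC}}$.*

*Proof.* Take $M'$ from [2] and an approximate factorization of $M'_{\mathcal{FF}}$ from [14]. A damped Richardson step for $M'_{\mathcal{FF}}$ then uses $O(s/\delta^2)$ wires and reduces the energy error by a fixed factor. Repeating it $O(\log(1/\delta))$ times gives $Y$.

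For $P$ we need an initial guess whose error does not depend on the weights. Regard each term $v_x^2$ as an edge to an extra vertex of $\mathcal C$ with value zero. Contract $\mathcal C$ to one vertex and take a spanning tree of maximum weight. This links each vertex of $\mathcal F$ to a root in $\mathcal C$. Let $v^0$ give each vertex the value of $v$ at its root.

If the ends of an edge $xy$ have different roots, those roots are joined by a path consisting of $xy$ and tree edges of no smaller weight. By the Cauchy–Schwarz inequality, the energy of $v^0$ on $xy$ is at most $(s+1)\|v\|_{M'}^2$. Hence $\|v^0\|_{M'}^2\lesssim s^3\|v\|_{M'}^2$.

The extension $P_*v_{\mathcal C}$ minimizes the energy, so the same bound holds for $\|v^0_{\mathcal F}-P_*v_{\mathcal C}\|^2_{M'_{\mathcal{FF}}}$. Starting from $v^0_{\mathcal F}$, which depends only on $v_{\mathcal C}$, take $O(\log(s/\delta))$ Richardson steps to obtain $P$. ∎

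**Lemma 4.5.** *Some $X_H\simeq H^{-1}$ has load $O(\gamma)$.*

*Proof.* Let $K=\lceil\log_2n\rceil$ and
$$s_k=\gamma\,2^{k(d-1)}(k+1)^{-(2d+3)}.$$
Note that $s_k\gtrsim1$ and $s_{k+1}\simeq s_k$.

*Step 1: separators.* Put $\mathcal C_0=\mathcal W$ and $\mathcal C_K=\emptyset$. For $0<k<K$ and a dyadic cube $R$ of side $2^k$, let $R_t$ be its neighborhood of width $t$. Choose $0\le t<2^k$ to minimize the number of edges of $H$ leaving $R_t$. Put the inner endpoints of these edges into $\mathcal C_k$.

By averaging over $t$, the number of these edges is
$$\lesssim\sum_Q\min(1,2^{-k}\ell_Q),$$
where the sum runs over the vertices $Q$ located in the tripled cube $3R$. There are $O(1)$ such vertices with $\ell_Q>2^k$.

Let $g$ be the number of cells of $\Gamma$ within distance $210\cdot2^k$ of $R$, so that $g\lesssim\gamma2^{kd}(k+1)^{-(2d+10)}$. A cube of $\mathcal W$ of side $2^j\le2^k$ lies within distance $202\cdot2^j$ of $\Gamma$, and each cell of $\Gamma$ is this close to $O(1)$ such cubes. The sum therefore includes $O(\min(g,2^{(k-j)d}))$ cubes of side $2^j$, and it is
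$$\lesssim1+\sum_{j\le k}2^{j-k}\min(g,2^{(k-j)d})\lesssim1+g^{1-1/d}\lesssim s_k.$$
The last step uses $(2d+10)(1-1/d)\ge2d+3$.

We have obtained the following properties for $0\le k\le K$:

- Each cube of side $2^k$ contains $O(s_k)$ vertices of $\mathcal C_k$.
- If a component of the graph with $\mathcal C_k$ removed meets a dyadic cube $R$ of side $2^k$, then it lies in $3R$ together with its neighbors.

The sets $\mathcal C_k$ need not be nested.

*Step 2: one level.* We construct approximations $X_k$ of $(H^{-1})_{\mathcal C_k\mathcal C_k}$ by descending induction, starting with the empty matrix $X_K$. Put $\mathcal C=\mathcal C_{k+1}$ and $\mathcal F=\mathcal C_k\setminus\mathcal C$. Let $M$ be the Schur complement of $H$ onto $\mathcal F\cup\mathcal C$, so that $M^{-1}$ is the corresponding block of $H^{-1}$.

Assign each component of the graph with $\mathcal C$ removed to a dyadic cube $R$ of side $2^{k+1}$ that it meets. Collect the terms of $H$ involving the components assigned to $R$, and eliminate their vertices outside $\mathcal F\cup\mathcal C$. This gives a network matrix $M_R$. Its order is $O(s_k)$, and also $O(2^{kd})$.

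The matrix $M$ is the sum of the $M_R$ and of terms involving only $\mathcal C$. Different $M_R$ involve disjoint parts of $\mathcal F$. Apply Lemma 4.4 to each $M_R$ with $\delta=\delta_k=1/(4(k+1)^2)$, and assemble the results into $M'$, $Y$, $P$ and $P_*$. The estimates of that lemma hold for the assembled matrices.

Define $X_k$ as the $\mathcal C_k\mathcal C_k$ block of
$$\begin{pmatrix}Y&0\\0&0\end{pmatrix}+\begin{pmatrix}P\\I\end{pmatrix}X_{k+1}\begin{pmatrix}P^T&I\end{pmatrix}.\tag{4.3}$$
To estimate it, let $T=\begin{pmatrix}I&P-P_*\\0&I\end{pmatrix}$. Block elimination gives
$$T(M')^{-1}T^T=\begin{pmatrix}(M'_{\mathcal{FF}})^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}P\\I\end{pmatrix}\big((M')^{-1}\big)_{\mathcal{CC}}\begin{pmatrix}P^T&I\end{pmatrix}.$$
Since $\|T-I\|_{M'}\le\delta_k$, the left side lies between $(1-\delta_k)^2(M')^{-1}$ and $(1+\delta_k)^2(M')^{-1}$. Comparing with (4.3) and using $M'\approx_{\delta_k}M$, we find
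$$X_{k+1}\approx_\beta(H^{-1})_{\mathcal{CC}}\quad\Longrightarrow\quad X_k\approx_{\beta+C\delta_k}(H^{-1})_{\mathcal C_k\mathcal C_k}.$$
The sum of the $\delta_k$ is bounded, so $X_0\simeq H^{-1}$.

*Step 3: the load.* Give level $k$ to the gates that evaluate (4.3), other than those of $X_{k+1}$. Give the gates belonging to $M_R$ a home in $R$, and the inputs and outputs their own cells. Each cube of side $2^k$ is then home to
$$O\big(s_k\delta_k^{-2}(k+1)\big)=O\big(\gamma\,(2^k/(k+1)^2)^{d-1}\big)$$
wire ends of level $k$. Lemma 2.3 applies with $\Lambda=O(\gamma)$. ∎

### 4.3. Application of Algorithm 2.1

*Proof of Theorem 4.2.* The terms of (4.1) give a factorization $A=WW^T$ with load $O(1)$. Let $F$ be the color relaxed last. Lemmas 4.3 and 4.5 give $X\simeq A^{-1}$ with load $O(\gamma)$, and Theorem 2.2 proves the first assertion.

For $d=2$ we show that $A^{-1}$ itself has load $O(1)$, using the marching method [1]. Prescribe values $z\in\mathbb R^n$ on the first row of cells. Since $a_{xy}>0$, the equations of $Au=f$ in rows $1,\dots,n-1$ determine the remaining rows by a recurrence of load $O(1)$. The residual in the last row has the form $N_1f-N_0z$. The matrix $N_0$ is nonsingular because $A$ is. We march once with $z=0$, multiply the residual by $N_0^{-1}$, and march again from the result.

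The multiplication by this dense $n\times n$ matrix also has load $O(1)$. Copy input $j$ along column $j$, and accumulate output $i$ along row $i$. Then carry that output along row $i$ and column $i$ to the cell $(i,1)$. The last assertion of Theorem 2.2 now applies. ∎

*Remark 4.2.* Marching can amplify rounding errors exponentially, so exact arithmetic is essential in the assertion for $d=2$. The bound in terms of $\gamma$ does not use marching.

The experiments in [12] use a mixed-hybrid method. Consider its lowest-order Raviart–Thomas version on cubes, with scalar cell permeabilities $k_x>0$. After the fluxes are eliminated, the energy is
$$\sum_xk_x(\lambda^x-p_x\mathbf 1)^TM_0^{-1}(\lambda^x-p_x\mathbf 1)+\sum_xc_xp_x^2.\tag{4.4}$$
Here $\lambda^x$ lists the multipliers on the faces of $x$, which vanish on Dirichlet faces, and $M_0$ is the flux mass matrix of the reference cube.

**Corollary 4.6.** *Suppose (4.4) is positive definite, and let $S$ be a Gauss–Seidel sweep that ends with the cell pressures. Define $\gamma$ using the cells within distance $1$ of a boundary cell or adjacent to a jump of $k$ or $c$. For $0<\varepsilon\le1$ there are an ordering and a triangular $L$ of range $O(\gamma\log(2/\varepsilon))$ with $\kappa(B_{\rm co}A)\le1+\varepsilon$.*

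*Proof.* Replacing $M_0$ by $I$ gives a spectrally equivalent matrix whose face block is diagonal. Eliminating that block has load $O(1)$. It leaves a matrix (4.1) with $a_{xy}=k_xk_y/(k_x+k_y)$, whose interface set is contained in the stated one. Lemmas 4.3 and 4.5 thus give an approximate inverse of load $O(\gamma)$. The element terms of (4.4) provide $W$, and the cell pressures are mutually uncoupled. Apply Theorem 2.2. ∎

## 5. Effectiveness of the components alone

We now show that Theorem 4.2 needs both components. Let $n\ge8$ and $m=\lfloor n/4\rfloor$. Let $\Theta\subset\Omega$ be the graph formed by the sides of two $m\times m$ lattice squares that lie in one coordinate plane and share a side. Thus $\Theta$ has one more edge than it has vertices.

For $0<\mu\le n^{-4}$, set $a_{xy}=1$ on the edges of $\Theta$, set $a_{xy}=\mu$ elsewhere, and let $c_x=\mu$. This describes a fracture network in tight rock, and it has $\gamma=O(1)$.

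**Theorem 5.1.** *For this medium, every Gauss–Seidel sweep has $\kappa(\widetilde SA)\gtrsim1/\mu$. Every nonsingular matrix $L$ of range $r\ge1$, triangular or not, satisfies*
$$\kappa\big((LL^T)^{-1}A\big)\gtrsim\big(n^2/r^{d+2}\big)^{1/3}.$$

*Proof.* By (2.2), $\widetilde S\le4D^{-1}$. Testing with the indicator $1_\Theta$ gives $\lambda_{\min}(\widetilde SA)\lesssim\mu$. Also $\lambda_{\max}(\widetilde SA)=1$, because $I-SA$ annihilates the first unit vector. This proves the first assertion.

Let $\kappa$ be the second condition number, and put $\rho=\lceil(nr^{d+2})^{1/3}\rceil\ge r$. We may assume that $\rho\le m/100$, since otherwise the bound follows from $\kappa\ge1$.

The energy of $A$ is equivalent to $\mathcal E(v)=\|\nabla_\Theta v\|^2+\mu\|v\|^2$, where $\nabla_\Theta$ takes differences along the edges of $\Theta$. So a scalar multiple $U$ of $L^T$ satisfies
$$\|Uv\|^2\le\mathcal E(v)\lesssim\kappa\|Uv\|^2.\tag{5.1}$$
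In particular, $\beta=U1_\Theta$ has $\|\beta\|^2\le\mu|\Theta|\lesssim n^{-3}$.

The cube of radius $r$ about a cell $x$ meets $\Theta$ in a tree, if at all. Choose a root $p(x)$ in this tree and express the other values through differences along its edges. We obtain
$$(Uv)_x=\beta_xv_{p(x)}+\Big(G\big(\nabla_\Theta v,\ \sqrt\mu\,v|_{\Omega\setminus\Theta}\big)\Big)_x,$$
where the first term is absent if the cube misses $\Theta$. The matrix $G$ has range $r$. Its columns correspond to the edges of $\Theta$ and the cells outside $\Theta$. It has $n^d$ rows and $n^d+1$ columns, and hence a null vector $\zeta^*\ne0$.

Next, let $\zeta=(\omega,z)$ be supported in a cube of side $2\rho$. The circulations of $\omega$ around the two squares are $O(\sqrt\rho\,\|\zeta\|)$. In each square choose an unshared side at distance at least $m/4$ from the cube. Cancel the circulations by an edge function $\omega'$ that is constant on each of these two sides and zero elsewhere. Then $\|\omega'\|^2\lesssim(\rho/n)\|\zeta\|^2$.

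We can now write $\omega+\omega'=\nabla_\Theta v$, with $|v|\lesssim\sqrt n\,\|\zeta\|$ on $\Theta$. Put $v=z/\sqrt\mu$ outside $\Theta$. Then
$$\mathcal E(v)\simeq\|\zeta\|^2,\qquad \|Uv-G\zeta-G(\omega',0)\|\lesssim\|\zeta\|/n.$$
The vectors $G\zeta$ and $G(\omega',0)$ have disjoint supports, so the first inequality of (5.1) gives $\|G\zeta\|\lesssim\|\zeta\|$. Splitting a general vector over cubes of side $\rho$, we conclude that $\|G\|\lesssim1$. The second inequality of (5.1) now gives
$$\|\zeta\|^2\lesssim\kappa\big(\|G\zeta\|^2+(\rho/n)\|\zeta\|^2\big).\tag{5.2}$$

Choose functions $\psi_i$ supported in cubes of side $2\rho$ such that
$$\sum_i\psi_i^2=1,\qquad \sum_i|\psi_i(x)-\psi_i(y)|^2\lesssim|x-y|^2/\rho^2.$$
Products of cosine bumps have these properties. Since $G\zeta^*=0$,
$$(G\psi_i\zeta^*)_x=\sum_yG_{xy}\big(\psi_i(y)-\psi_i(x)\big)\zeta^*_y.$$
The rows of $G$ have norm $O(1)$, and each column is within range of $O(r^d)$ rows. The Cauchy–Schwarz inequality therefore yields
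$$\sum_i\|G\psi_i\zeta^*\|^2\lesssim r^{d+2}\rho^{-2}\|\zeta^*\|^2.$$
Summing (5.2) over the vectors $\psi_i\zeta^*$ gives
$$1\lesssim\kappa\big(r^{d+2}/\rho^2+\rho/n\big)\lesssim\kappa\,\big(r^{d+2}/n^2\big)^{1/3}.\qquad∎$$

*Remark 5.1.* The bound covers standard, modified, optimized and learned factors with a fixed level of fill, in any ordering. On the same medium, Theorem 4.2 gives a combined preconditioner of bounded range with condition number at most $2$.

## 6. Concluding remarks

A point smoother and a triangular factor of bounded range can together be independent of the mesh and the contrast on media with thin interfaces, although each alone can be polynomially ill conditioned there. This suggests that a factor meant for Algorithm 2.1 should be optimized together with its smoother.

Three questions remain open.

1. For $d\ge3$ and media with dense interfaces, we have obtained only polylogarithmic range. We do not know whether bounded range suffices.
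2. Our zero-fill result assumes bounded contrast. We do not know which high-contrast media admit a uniform zero-fill bound.
3. It remains to find factors with comparable properties that have moderate constants and can be computed cheaply and stably.
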